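# The Value of Knowing Market Response in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vendor with limited inventory faces Poisson arrivals of uncertain rate and learns the rate from her own sales. We ask what it would be worth to be told the rate in advance, and show that the answer is a mutual information. Let $I$ be the mutual information between the arrival rates and the record of a complete sell-out. This number does not depend on prices, reservation prices or the discount rate. For any number of stores, any joint prior with finite means and any smooth reservation price distribution with non-decreasing hazard rate, decay balancing and certainty equivalent pricing both earn within $p^*I$ of a clairvoyant, where $p^*$ is the static revenue maximizing price.

When reservation prices are exponential and sales carry no segment labels, the bound is exact for every prior: the supremum over discount rates of the loss of the *optimal* policy equals $p^*I$. The same identity holds over a finite horizon, and its minimax version is a channel capacity. We also find the exact leading term of the loss of a large chain at a fixed discount rate, show that greedy pricing can lose an amount exponential in the information, and show that returns to inventory can be increasing.

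**Keywords:** dynamic pricing; demand learning; value of information; mutual information.

## 1 Introduction

A publisher prints a limited edition and divides the copies among her shops. There will be no second printing. She knows roughly what a collector will pay but not how many collectors there are, so she revises her prices as copies sell or fail to sell. A research firm offers to tell her the size of the market before the shops open. What is the most this could be worth?

Farias and Van Roy (2010) study such a vendor in a discounted version of the model of Gallego and van Ryzin (1994). Their heuristic, *decay balancing*, is built on the expected revenue $\tilde J$ of a clairvoyant who is told the arrival rate. They treat $\tilde J$ as an approximation to the optimal revenue $J^*$ and bound the ratio of the two for Gamma priors. They deduce that decay balancing earns at least $J^*/3$ at a single store with two or more units and exponential reservation prices. They extend the heuristic to several stores without analyzing it there. They also observe that no guarantee was available for the *certainty equivalent* heuristic of Aviv and Pazgal (2005) or the *greedy* heuristic of Araman and Caldentey (2009).

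Our subject is the difference $\tilde J-J^*$, which is what the publisher should be willing to pay. Prices control how quickly the vendor learns, but not what she will know once everything is sold. Let $I$ be the information, in nats, that a sell-out reveals about the arrival rates. We prove that decay balancing and certainty equivalent pricing lose at most $p^*I$ against the clairvoyant (Theorem 1). For exponential reservation prices with mean $r$, where $p^*=r$, we prove that no policy has a better guarantee under any prior on the stores' rates (Theorem 2):
$$\sup_{\alpha>0}\,(\tilde J-J^*)=\lim_{\alpha\to0}\,(\tilde J-J^*)=rI .$$
Here $\alpha$ is the discount rate. Letting it vanish is equivalent to scaling up the market.

The upper bound is not asymptotic. Take a chain holding 10,000 units and serving three customer segments whose sizes have independent exponential priors. Its total loss is less than $16p^*$, however many stores it has and however the stock is divided among them. The exact formulas also show how greedy pricing fails, and that the second unit of inventory can be worth more than the first.

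Most later work on pricing with inventory and learning concerns the growth rate of regret. Besbes and Zeevi (2009) obtain polynomial rates for unknown demand curves. For well-separated parametric families, Broder and Rusmevichientong (2012) obtain logarithmic regret without inventory, and Chen, Jasin and Duenyas (2021) obtain log-squared regret with it. Den Boer and Zwart (2015) prove a log-squared upper bound and a logarithmic lower bound over repeated seasons. Ao, Jiang and Simchi-Levi (2026) value prior information by the regret rate it permits. Chen and Farias (2013) give a constant-factor guarantee for a fluctuating market size, and Bekci, Jasin and Uichanco (2026) pool choice data across stores. These papers allow richer uncertainty than ours. When only market size is unknown, we obtain what they do not: a bound for each instance with a constant that cannot be improved for any prior, and a logarithmic regret with its exact coefficient.

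The closest antecedents in form come from information theory. Kelly (1956) showed that side information raises a gambler's growth rate by a mutual information, and Barron and Cover (1988) proved the corresponding inequality for portfolios. Their logarithm comes from the objective, whereas our vendor is risk neutral. Russo and Van Roy (2016) bound bandit regret by the square root of information times the horizon. We rely on the known relation between information and estimation in the Poisson channel (Atar and Weissman 2012). The view of a control as setting the speed of a fixed experiment appears in Moscarini and Smith (2001).

Section 2 states the model, Section 3 expresses the loss of an arbitrary policy, and Section 4 defines the heuristics. Section 5 proves the main bounds. Section 6 draws two consequences for Gamma priors, Section 7 treats a finite horizon, and Section 8 concludes. Lemmas and corollaries are proved in the appendix.

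## 2 Problem Formulation

There are $N$ stores. Store $i$ starts with $x_i\ge1$ units, and $X=\sum_i x_i$. Customers from finitely many segments $j$ reach store $i$ in independent Poisson streams with rates $\lambda_{ij}>0$, and $\lambda_i=\sum_j\lambda_{ij}$. The array $\lambda$ is drawn from a prior $\nu$ with finite means, which is otherwise arbitrary. The vendor observes the time, store and segment of each sale, and nothing else. We call the model *unlabeled* if each store has a single stream. This case still allows any dependence among $\lambda_1,\dots,\lambda_N$.

A customer buys if the price does not exceed an independent reservation price with distribution $F$. Write $\bar F=1-F$.

**Assumption 1.** *$F$ is a distribution on $\mathbb R_+$ whose density $f$ is positive and continuously differentiable on $(0,\infty)$. The hazard rate $\rho=f/\bar F$ is non-decreasing.*

The price $p^*$ that maximizes $p\bar F(p)$ solves $p^*\rho(p^*)=1$.

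A policy $\pi$ is a measurable rule that sets prices $p_{i,t}\in[0,\infty)$ from the sales before time $t$. Let $q_{i,t}=\bar F(p_{i,t})$ while store $i$ has stock, and $q_{i,t}=0$ afterwards. Let $H_t$ be the history through time $t$. We write $E_\lambda$ for expectation given $\lambda$ and $E_t$ for posterior expectation just before $t$. The posterior means are $\mu_{ij,t}=E_t\lambda_{ij}$ and $\mu_{i,t}=E_t\lambda_i$.

Revenue is discounted at rate $\alpha>0$. Equivalently, it is counted up to an independent exponential time $T$ of rate $\alpha$. We regard $T$ as part of $H_T$.

Let $J_\theta(x)$ be the optimal revenue of one store with $x$ units and known rate $\theta$. The *loss* of $\pi$ at $\lambda$ is
$$R^\pi(\lambda)=\sum_iJ_{\lambda_i}(x_i)-E_\lambda\sum_i\int_0^\infty e^{-\alpha t}\lambda_iq_{i,t}\,p_{i,t}\,dt .$$
Its prior mean is $R^\pi=\tilde J-J^\pi$, and $R^*=\inf_\pi R^\pi=\tilde J-J^*$ is the value of knowing $\lambda$.

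### 2.1 The Sales Record

Call $\int_0^tq_{i,u}\,du$ the *exposure* of store $i$. Given $\lambda$, draw for each store $x_i$ independent exponential variables of rate $\lambda_i$, and $x_i$ independent labels with probabilities $\lambda_{ij}/\lambda_i$. Call this collection the *sales record* $Z$. Let the $k$th sale at store $i$ occur, with the $k$th label, when its exposure reaches the sum of its first $k$ exponentials. This standard time change realizes every policy on one probability space. The history is a function of $Z$, and a history in which all units are sold determines $Z$.

With $D$ denoting relative entropy, define
$$I_\lambda=D(P_{Z|\lambda}\,\|\,P_Z),\qquad I=I(\lambda;Z)=\int I_\lambda\,\nu(d\lambda).$$
These depend only on the prior and the inventories. Let $\imath(\lambda,z)$ be the logarithm of the ratio of the conditional to the marginal density of $Z$. Then $E\,\imath(\lambda,Z)=I$, the negative part of $\imath(\lambda,Z)$ is integrable, and $\int e^{\imath(\lambda,z)}\nu(d\lambda)=1$ for each $z$.

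Put
$$\phi(z)=z-1-\log z,\qquad \ell(\theta,m)=\theta\,\phi(m/\theta)=\theta\log(\theta/m)-\theta+m,\qquad \ell(0,0)=0 .$$
We use three standard facts. First, consider a point process with finitely many types $e$ and a bounded number of points. Suppose its intensities with respect to its own history are $a_{e,u}$ under $P$ and $b_{e,u}$ under $Q$, and that they vanish together. The laws of the history up to time $t\le\infty$ then satisfy
$$D(P\|Q)=E_P\sum_e\int_0^t\ell(a_{e,u},b_{e,u})\,du. \tag{1}$$
This follows from the chain rule over successive points and an integration by parts; see Liptser and Shiryaev (2001, Chapter 19) and Atar and Weissman (2012). Second, for a positive integrable $Y$ and any $m>0$,
$$E\,\ell(Y,m)=E\,\ell(Y,EY)+\ell(EY,m). \tag{2}$$
Third, for any $P$-integrable $\gamma$,
$$D(P\|Q)\ge E_P\gamma-\log E_Qe^\gamma. \tag{3}$$

**Lemma 1.** *For every policy and every $\lambda$,*
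$$E_\lambda\sum_{i,j}\int_0^\infty\ell(\lambda_{ij},\mu_{ij,t})\,q_{i,t}\,dt=D(P_{H_\infty|\lambda}\|P_{H_\infty})\le I_\lambda .$$
*Moreover,*
$$E\sum_{i,j}\int_0^\infty e^{-\alpha t}\ell(\lambda_{ij},\mu_{ij,t})\,q_{i,t}\,dt=I(\lambda;H_T)\le I .$$

## 3 Optimal Pricing

### 3.1 A Known Arrival Rate

Define
$$G(p)=\frac{\bar F(p)}{\rho(p)},\qquad \sigma(p)=-\frac{G'(p)}{G(p)}=\rho(p)+\frac{\rho'(p)}{\rho(p)} .$$
The function $G$ decreases strictly to zero, and $\sigma(p)\ge\rho(p)\ge1/p^*$ for $p\ge p^*$.

For $c\ge0$ let $\Pi(c)=\max_p\bar F(p)(p-c)$. The maximizer is the unique $v\ge p^*$ with $v-1/\rho(v)=c$. Hence $\Pi(c)=G(v)$ and $\Pi'(c)=-\bar F(v)$.

Let $c_\theta(x)=J_\theta(x)-J_\theta(x-1)$, and let $v_\theta(x)$ be the corresponding maximizer. This is the optimal price when the rate is known to be $\theta$. The HJB equation (Farias and Van Roy 2010, Section 3.1) reads
$$\alpha J_\theta(x)=\theta\,\Pi(c_\theta(x))=\theta\,G(v_\theta(x)). \tag{4}$$

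**Lemma 2.** *For $x\ge1$ we have $J_\theta(1)\le J_\theta(x)\le xJ_\theta(1)$. The elasticity $\eta_\theta(x)=\partial\log J_\theta(x)/\partial\log\theta$ exists, is continuous in $\theta$, and satisfies*
$$0\le\eta_\theta(x)\le\min\{1,\ p^*x/J_\theta(x)\}.$$
*For one unit, $\eta_\theta(1)=1/(v\rho(v))$ with $v=v_\theta(1)$.*

### 3.2 An Unknown Arrival Rate

Charging $p$ when the clairvoyant would charge $v$ turns out to cost
$$L(p,v)=\frac{G(v)}{\bar F(p)}-p+v-\frac1{\rho(v)}$$
per sale. Write $v_{i,t}$ for $v_{\lambda_i}(\cdot)$ evaluated at the stock of store $i$ just before $t$.

**Lemma 3.** *The function $L$ is nonnegative, and for every policy*
$$R^\pi(\lambda)=E_\lambda\sum_i\int_0^\infty e^{-\alpha t}\lambda_iL(p_{i,t},v_{i,t})\,q_{i,t}\,dt. \tag{5}$$
*If $p,v\ge p^*$, then $L(p,v)=\phi\big(G(v)/G(p)\big)/\sigma(u)$ for some $u$ between $p$ and $v$.*

## 4 Heuristics

Consider store $i$ with $x\ge1$ units left.

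**Certainty equivalent pricing** (ce) charges $v_{\mu_{i,t}}(x)$.

**Greedy pricing** (gp), which we consider for one unlabeled store, maximizes the revenue rate plus the drift of $E_tJ_\lambda(x)$. A sale moves this quantity to $E_t[\lambda J_\lambda(x-1)]/\mu_t$. Between sales it moves at rate $\bar F(p)E_t[(\mu_t-\lambda)J_\lambda(x)]$. The greedy price therefore maximizes $\bar F(p)E_t[\lambda(p-c_\lambda(x))]$.

**Decay balancing** (db) charges the price $p$ that solves
$$\mu_{i,t}\,G(p)=E_t\big[\lambda_iG(v_{\lambda_i}(x))\big]. \tag{6}$$
By (4) the right side is $\alpha E_tJ_{\lambda_i}(x)$. So this is the rule of Farias and Van Roy, both for one store and for several.

**Lemma 4.** *The decay balancing price minimizes $E_t[\lambda_iL(p,v_{\lambda_i}(x))]$ over $p\ge0$.*

In view of (5), greedy pricing minimizes expected loss per unit of time, while decay balancing minimizes it per unit of exposure. Information accrues with exposure.

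## 5 Bounds on Performance Loss

The analysis compares the integrands in Lemmas 1 and 3. Their ratio is the cost of a nat when the vendor prices for rate $m$ and the true rate is $\theta\ne m$:
$$K_x(\theta,m)=\frac{\theta\,L(v_m(x),v_\theta(x))}{\ell(\theta,m)} .$$
We first show that this cost never exceeds $p^*$. We then show that every policy pays for the nats it acquires, and that a good policy must acquire them because it must sell.

By (4) and the mean value theorem,
$$\frac{G(v_\theta(x))}{G(v_m(x))}=\frac m\theta\cdot\frac{J_\theta(x)}{J_m(x)}=\Big(\frac m\theta\Big)^{1-\eta},$$
where $\eta$ is the elasticity at some rate between $\theta$ and $m$. Lemma 3 then gives, for some $u$ between the two prices,
$$K_x(\theta,m)=\frac1{\sigma(u)}\cdot\frac{\phi\big((m/\theta)^{1-\eta}\big)}{\phi(m/\theta)}. \tag{7}$$

### 5.1 An Upper Bound

**Theorem 1.** *For every prior, all inventories and every discount rate,*
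$$R^{\rm db}\le p^*I\qquad\text{and}\qquad R^{\rm ce}\le p^*I .$$
*Moreover, $R^{\rm ce}(\lambda)\le p^*I_\lambda$ for every $\lambda$, whether or not it lies in the support of the prior.*

**Proof:** Since $0\le\eta\le1$, the number $(m/\theta)^{1-\eta}$ lies between $1$ and $m/\theta$. The function $\phi$ increases as its argument moves away from $1$, and $\sigma(u)\ge1/p^*$. So (7) gives $K_x\le p^*$. By the log-sum inequality,
$$\lambda_iL\big(v_{\mu_{i,t}}(x),v_{\lambda_i}(x)\big)\le p^*\ell(\lambda_i,\mu_{i,t})\le p^*\sum_j\ell(\lambda_{ij},\mu_{ij,t}). \tag{8}$$
Substituting in (5) and applying Lemma 1 proves both claims about ce.

For db, average (5) over the prior. Prices are functions of the past, so we may replace $\lambda_iL$ by its posterior expectation. By Lemma 4 this is at most the posterior expectation of the left side of (8). Lemma 1, applied to the policy db, completes the proof. □

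The next result evaluates or bounds $I$ in three cases. Let $\psi$ be the digamma function and set
$$g(a)=\psi(a+1)-\log a .$$

**Corollary 1.**

*(a) If the prior is concentrated on $k$ points, then $I\le\log k$.*

*(b) Let $\lambda_{ij}=w_{ij}\Lambda_j$, where the weights are known and $\Lambda_1,\dots,\Lambda_M$ are independent Gamma variables with shapes at least $a$. Then*
$$I\le M\log\Big(1+\frac1a\Big)+\frac M2\log\Big(1+\frac{2X}M\Big).$$
*If $M=1$ and the shape is $a$, then $I=\sum_{k=0}^{X-1}g(a+k)$.*

*(c) In the unlabeled model, suppose all stores have the same rate, which lies in $[\lambda_-,\lambda_+]$. Then*
$$\tfrac12+\log\big(1+\sqrt X\log(\lambda_+/\lambda_-)\big)$$
*bounds $I$ for every prior. For a suitable prior it bounds $I_\lambda$ at every rate in the interval.*

Part (b) covers the multi-store model of Farias and Van Roy (2010, Section 7), with streams of zero weight omitted. It gives the example in the introduction.

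### 5.2 The Bound Is Exact

Let $t_k$ be the time of the chain's $k$th sale.

**Lemma 5.** *Consider the unlabeled model with a prior on $[\lambda_-,\lambda_+]^N\subset(0,\infty)^N$. Let $\underline K$ and $\overline K$ be the infimum and supremum of $K_x(\theta,m)$ over $\theta\ne m$ in $[\lambda_-,\lambda_+]$ and $x\le\max_ix_i$.*

*(a) Every policy has $R^\pi\ge\underline K\,I(\lambda;H_T)$. The losses $R^{\rm ce}$ and $R^{\rm db}$ are at most $\overline KI$.*

*(b) For every policy and $1\le k\le X$,*
$$P(T<t_k)\le\frac{2(R^\pi+p^*k)}{J_{\lambda_-}(1)\,\max\{1,N-k\}} .$$

Let $r_\alpha=1/\rho(v_1(1))$ be the clairvoyant's markup on a last unit at unit rate. For exponential reservation prices, $r_\alpha=r$. The tail condition in the next theorem also holds for the Weibull distributions that satisfy Assumption 1, and for logistic and extreme value distributions conditioned to be positive.

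**Theorem 2.** *Consider the unlabeled model, and suppose $\rho'(p)/\rho(p)^2\to0$ as $p\to\infty$.*

*(a) For every prior, $\liminf_{\alpha\to0}R^*/r_\alpha\ge I$.*

*(b) If the prior has compact support in $(0,\infty)^N$, then $R^*/r_\alpha$, $R^{\rm db}/r_\alpha$ and $R^{\rm ce}/r_\alpha$ all tend to $I$ as $\alpha\to0$.*

*(c) If reservation prices are exponential with mean $r$, then for every prior, including those with $I=\infty$,*
$$\sup_{\alpha>0}R^*=\lim_{\alpha\to0}R^*=rI .$$
*The same holds for $R^{\rm db}$ and $R^{\rm ce}$.*

**Proof:** Suppose first that the prior is supported in $[\lambda_-,\lambda_+]^N$ with $0<\lambda_-<1<\lambda_+$. Then $I<\infty$.

*Step 1: a nat costs $(1+o(1))r_\alpha$.* As $\alpha\to0$, a single unit offered at a fixed price $p$ earns nearly $p$. Hence $J_{\lambda_-}(1)\to\infty$, and by Lemma 2 the elasticities in (7) tend to zero uniformly. Since $\phi(e^z)/z^2$ extends to a continuous positive function, the second factor in (7) tends to $1$ uniformly.

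Let $[v_-,v_+]$ be the smallest interval containing the prices $v_\theta(x)$ for $\theta\in[\lambda_-,\lambda_+]$ and $x\le X$. By Lemma 2, $J_\theta(x)$ is non-decreasing in $\theta$ and $J_\theta(x)/\theta$ is non-increasing. So (4) places each $G(v_\theta(x))$ between $\alpha J_{\lambda_-}(1)/\lambda_+$ and $\alpha XJ_{\lambda_-}(1)/\lambda_-$. Therefore
$$\int_{v_-}^{v_+}\sigma(u)\,du=\log\frac{G(v_-)}{G(v_+)}\le\log\frac{X\lambda_+}{\lambda_-}.$$
Since $v_+\ge v_1(1)\ge J_1(1)\to\infty$, it follows that $G(v_-)\to0$ and $v_-\to\infty$. Consequently
$$\log\frac{\rho(v_+)}{\rho(v_-)}=\int_{v_-}^{v_+}\frac{\rho'}{\rho}\ \le\ \Big(\sup_{p\ge v_-}\frac{\rho'(p)}{\rho(p)^2}\Big)\int_{v_-}^{v_+}\sigma\ \longrightarrow\ 0 .$$
Thus $r_\alpha\sigma=r_\alpha\rho\,(1+\rho'/\rho^2)\to1$ uniformly on $[v_-,v_+]$. So $\underline K/r_\alpha$ and $\overline K/r_\alpha$ both tend to $1$. Lemma 5(a) now gives the upper bounds in (b).

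*Step 2: a good policy acquires all the information.* For each $\alpha$ choose a policy with $R^\pi\le R^*+\alpha r_\alpha$. These losses stay bounded as $\alpha\to0$, by Theorem 1. Let $A=\{t_X\le T\}$ be the event of a sell-out. Lemma 5(b) shows that $P(A)\to1$.

On $A$ the history determines $Z$, so $\gamma=\imath(\lambda,Z)1_A$ is a function of $(\lambda,H_T)$. For each fixed history, $e^\gamma$ integrates to $1$ against $\nu$. Applying (3) to the joint law of $(\lambda,H_T)$ and the product of its marginals gives
$$I(\lambda;H_T)\ge E[\imath(\lambda,Z)1_A].$$
The variable $\imath(\lambda,Z)$ is integrable, and its law depends on neither $\alpha$ nor the policy. Hence the right side tends to $I$. With Lemma 5(a) and Step 1, this proves (b).

*Step 3: general priors.* Let $\nu_n$ be $\nu$ conditioned on $B_n=[1/n,n]^N$. Since $R^\pi(\lambda)\ge0$, we have $R^*(\nu)\ge\nu(B_n)R^*(\nu_n)$. So $\liminf R^*/r_\alpha\ge\nu(B_n)I(\nu_n)$. As $n\to\infty$, the joint law of $(\lambda,Z)$ and the product of its marginals converge in total variation. Lower semicontinuity of relative entropy gives $\liminf_nI(\nu_n)\ge I$, which proves (a). Part (c) follows from (a) and Theorem 1. □

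Because Theorem 1 holds at each $\lambda$, the identity has a counterpart without a prior. It is a pricing version of the redundancy–capacity theorem of universal coding (see Haussler 1997).

**Corollary 2.** *In the unlabeled model, let $\Theta\subset(0,\infty)^N$ be compact, and let $\mathcal C$ be the maximum of $I$ over priors on $\Theta$. Certainty equivalent pricing with a maximizing prior has $R^{\rm ce}(\lambda)\le p^*\mathcal C$ for all $\lambda\in\Theta$ and all $\alpha$. For exponential reservation prices,*
$$\sup_{\alpha>0}\ \inf_\pi\ \sup_{\lambda\in\Theta}R^\pi(\lambda)=r\,\mathcal C .$$

### 5.3 Many Stores at a Fixed Discount Rate

Information also determines the loss when the discount rate is fixed and the chain grows. A nat is then charged at its local cost,
$$\kappa(\theta)=\frac1{\sigma(v)}\Big(1-\frac1{v\rho(v)}\Big)^2,\qquad v=v_\theta(1).$$
For exponential reservation prices, $\kappa(\theta)=r(1-r/v)^2$.

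**Theorem 3.** *Fix $\alpha$ and $F$. Let $N$ unlabeled stores hold one unit each and have a common rate $\lambda$. Suppose the prior has a continuous density on $(0,\infty)$ and $E|\log\lambda|<\infty$. Then, as $N\to\infty$, each of $R^*$, $R^{\rm db}$ and $R^{\rm ce}$ equals*
$$\big(\tfrac12E\kappa(\lambda)+o(1)\big)\log N .$$

**Proof:** By (7) and Lemma 2, $K_1(\theta',m)\to\kappa(\theta)$ as $\theta',m\to\theta$. Fix $\delta>0$ and divide the rates into cells according to $C=\lfloor\delta^{-1}\log\lambda\rfloor$. Since $E|C|<\infty$, the entropy of $C$ is finite. Let $\underline\kappa_n$ and $\overline\kappa_n$ be the infimum and supremum of $K_1$ over pairs of rates drawn from cell $n$ and its two neighbors. Because $K_1\le p^*$, both $E\underline\kappa_C$ and $E\overline\kappa_C$ tend to $E\kappa(\lambda)$ as $\delta\to0$. It therefore suffices to prove the upper bound with $E\overline\kappa_C$ and the lower bound with $E\underline\kappa_C$.

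*Upper bound.* Run ce or db. Put $m_t=E_t[\lambda\mid C]$ and $\Delta_t=E_t[\ell(\lambda,m_t)\mid C]$. Since $\lambda$ and $m_t$ lie in the same cell, $\Delta_t\le m_t\phi(e^\delta)$. By (2),
$$E_t[\ell(\lambda,\mu_t)\mid C]=\Delta_t+\ell(m_t,\mu_t).$$
If $\mu_t$ lies in cell $C$ or a neighbor, then $K_1(\lambda,\mu_t)\le\overline\kappa_C$. Otherwise $\ell(m_t,\mu_t)\ge m_t\phi(e^{-\delta})$, so $\Delta_t\le A_\delta\,\ell(m_t,\mu_t)$ with $A_\delta=\phi(e^\delta)/\phi(e^{-\delta})$. In both cases,
$$E_t\big[\lambda L(v_{\mu_t}(1),v_\lambda(1))\mid C\big]\le\overline\kappa_C\,\Delta_t+p^*(1+A_\delta)\,\ell(m_t,\mu_t).$$
Insert this in (5), using Lemma 4 for db, and drop the discount factor. Given $C$, sales at store $i$ have intensity $m_tq_{i,t}$. So (1) yields
$$R^\pi\le\sum_nP(C=n)\,\overline\kappa_n\,I(\lambda;H_\infty\mid C=n)+p^*(1+A_\delta)\,I(C;H_\infty).$$
By Corollary 1(c), each conditional information is at most $\frac12+\log(1+\delta\sqrt N)$. The information $I(C;H_\infty)$ is at most the entropy of $C$. Hence $R^\pi\le\frac12E\overline\kappa_C\log N+O(1)$.

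*Lower bound.* Revealing $C$ can only help the vendor. By Fatou's lemma we may therefore condition the prior on a single cell $n$, where its density is bounded. Choose a policy whose loss is within $1$ of optimal. This loss is $O(\log N)$, by Theorem 1 and Corollary 1(c). With $k=\lceil N/\log N\rceil$, Lemma 5(b) gives $P(t_k\le T)\to1$.

Let $s$ be the total exposure of the chain at time $T\wedge t_k$. The number of sales by that time, minus $\lambda s$, is a stopped martingale with second moment at most $k$. By Chebyshev's inequality, the event
$$B=\{|\lambda s-k|\le\sqrt k\log k\}$$
has probability tending to $1$. For a fixed history, $B$ confines $\log\lambda$ to an interval of length $O(k^{-1/2}\log k)$. So $Q(B)=O(k^{-1/2}\log k)$, where $Q$ is the product of the laws of $\lambda$ and $H_T$. Data processing gives
$$I(\lambda;H_T)\ge P(B)\log\frac1{Q(B)}-\log2\ge\big(\tfrac12-o(1)\big)\log N .$$
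Lemma 5(a), with $\underline K\ge\underline\kappa_n$, completes the proof. □

## 6 Two Consequences for Gamma Priors

In this section there is one unlabeled store with $x$ units, a Gamma prior of shape $a$, and exponential reservation prices with mean $r$. By Theorem 2 and Corollary 1(b),
$$\lim_{\alpha\to0}R^*=\lim_{\alpha\to0}R^{\rm db}=r\sum_{k=0}^{x-1}g(a+k). \tag{9}$$

### 6.1 Greedy Pricing

Farias and Van Roy found in simulations that greedy pricing does badly under diffuse priors. The next theorem quantifies the failure: a sale that carries $g$ nats costs the optimal policy $rg$, but costs the greedy policy $r(e^g-1)$.

**Theorem 4.** $\displaystyle\lim_{\alpha\to0}R^{\rm gp}=r\sum_{k=0}^{x-1}\big(e^{g(a+k)}-1\big).$

**Proof:** By scaling prices, take $r=1$. Then $G(p)=e^{-p}$ and $L(p,v)=e^{p-v}-1-(p-v)$. Suppress the current inventory in the notation. By (4), $v_\lambda=1+c_\lambda=\log(\lambda/(\alpha J_\lambda))$. The greedy price is $p=E_t[\lambda v_\lambda]/\mu_t$. The linear term in $L$ therefore averages to zero, and
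$$E_t[\lambda L(p,v_\lambda)]=\mu_t(e^{\beta_t}-1),\qquad e^{\beta_t}=\alpha e^pE_t[J_\lambda]/\mu_t .$$
Sales have intensity $\mu_tq_t$, so (5) becomes
$$R^{\rm gp}=E\sum_{k=1}^xe^{-\alpha t_k}\big(e^{\beta_{t_k}}-1\big).$$

Put $Y=\lambda/\mu_t$ and $W=J_\lambda/J_{\mu_t}$. Substituting for $p$ gives
$$\beta_t=E_t[Y\log Y]-E_t[Y\log W]+\log E_tW .$$
After $k$ sales, the posterior law of $Y$ is Gamma with mean $1$ and shape $a+k$, whatever the exposure. So the first term is $g(a+k)$. By Lemma 2, $W$ lies between $1$ and $Y$, and at each fixed exposure $W\to1$ pointwise as $\alpha\to0$. Hence $\beta_t$ is bounded by a constant depending only on $a$ and $x$, and it tends to $g(a+k)$ at each fixed exposure.

Now fix $Z$, and let $s_k$ be the exposure at the $k$th sale. Integrating over exposure,
$$\alpha t_k=\int_0^{s_k}\alpha e^p\,ds=\int_0^{s_k}\frac{e^{\beta}\mu}{J_\mu\,E_tW}\,ds .$$
Here $\mu$ stays in a compact subset of $(0,\infty)$ that does not depend on $\alpha$, so $J_\mu\to\infty$ uniformly. Also $E_tW\ge E_t\min\{1,Y\}$ is bounded below. Thus $\alpha t_k\to0$, and bounded convergence proves the claim. □

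As $a\to0$ we have $g(a)=\log(1/a)+O(1)$. So greedy pricing satisfies no bound of the form $R^{\rm gp}\le\text{constant}\cdot rI$. For one unit and $a=0.04$, the shape used in the experiments of Farias and Van Roy, the limiting loss is about $2.7r$ under decay balancing and $14r$ under greedy pricing.

### 6.2 Increasing Returns to Inventory

After their Lemma 12, Farias and Van Roy note that they could not establish decreasing returns to inventory. In general the property is false. Write $J^*(x)$ for the optimal revenue from $x$ units under a fixed prior.

**Corollary 3.**
$$\lim_{\alpha\to0}\big(J^*(2)-2J^*(1)\big)=r\Big(\log\frac{a+1}{2a}-\frac1{a+1}\Big).$$
*The limit is positive for $a\le0.3$ and tends to infinity as $a\to0$.*

The first unit bears most of the cost of learning, and the second benefits from what was learned. Their Lemma 12 assumes $a>1$ and is unaffected.

## 7 A Finite Horizon

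We now remove discounting and end the season at time $h$. Reservation prices are exponential with mean $r$. Put $S_x(u)=\sum_{k=0}^xu^k/k!$. Gallego and van Ryzin (1994) show that, with time $\tau$ remaining, the optimal revenue at known rate $\theta$ is
$$J_\theta(x,\tau)=r\log S_x(\theta\tau/e).$$
The optimal price is $v_\theta=r+J_\theta(x,\tau)-J_\theta(x-1,\tau)$. Using these quantities, define losses and ce as before, and define db by (6). The number $I$ is unchanged.

**Theorem 5.** *For every prior, all inventories and every horizon, $R^{\rm ce}\le rI$ and $R^{\rm db}\le rI$. In the unlabeled model,*
$$\sup_{h>0}R^*=\lim_{h\to\infty}R^*=rI .$$

**Proof:** The HJB equation is $\partial_\tau J_\theta=\theta G(v_\theta)$. The proofs of Lemmas 3 and 4 apply with $\partial_\tau J_\theta$ in place of $\alpha J_\theta$ and with undiscounted integrals over $[0,h]$. With $u=\theta\tau/e$,
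$$G(v_\theta)=\frac re\Big(1-\frac{u^x/x!}{S_x(u)}\Big),\qquad \theta G(v_\theta)=\frac r\tau\cdot\frac{uS_{x-1}(u)}{S_x(u)} .$$
The first expression decreases in $\theta$. The second increases in $\theta$, because its last factor is the mean of a Poisson($u$) variable conditioned to be at most $x$. Hence $G(v_\theta)/G(v_m)$ lies between $1$ and $m/\theta$. This gives (8), and the upper bounds follow as in Theorem 1.

For the converse, let $P_\lambda$ be the law of the history under an arbitrary policy, and $Q_\lambda$ its law under clairvoyant pricing. For exponential reservation prices, the integrand of (5) is
$$\lambda_iq_{i,t}L(p_{i,t},v_{i,t})=r\,\ell\big(\lambda_iq_{i,t},\,\lambda_i\bar F(v_{i,t})\big).$$
So (1) gives the exact identity
$$R^\pi(\lambda)=r\,D(P_\lambda\|Q_\lambda). \tag{10}$$

Under $Q_\lambda$ the stores are independent, and store $i$ sells at rate $(\lambda_i/e)S_{x-1}(u)/S_x(u)$ with $u=\lambda_i\tau/e$. This is the intensity of a Poisson process of rate $\lambda_i/e$ conditioned to have at most $x_i$ points in $[0,h]$. Let $A$ be the event of a sell-out. Then $Q_\lambda(A)\to1$ as $h\to\infty$. Conditional on $A$ the sale times are uniform order statistics, so their law $Q$ does not depend on $\lambda$.

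Let $\imath_B$ be $\imath$ clipped to $[-B,B]$. Set $\gamma=\imath_B(\lambda,Z)$ on $A$, with $Z$ computed from the history and the policy, and set $\gamma=B$ off $A$. Under the policy, $E\gamma\ge E\,\imath_B(\lambda,Z)$. Since $e^{\imath_B}\le e^{\imath}+e^{-B}$,
$$\int E_{Q_\lambda}e^\gamma\,\nu(d\lambda)\le E_Q\!\int e^{\imath_B}\,\nu(d\lambda)+e^B\!\int Q_\lambda(A^c)\,\nu(d\lambda)\le1+e^{-B}+o(1),$$
uniformly over policies. Applying (3) to the joint laws of $\lambda$ and the history, and using (10), we get
$$\liminf_{h\to\infty}R^*/r\ge E\,\imath_B(\lambda,Z)-\log(1+e^{-B}).$$
The right side tends to $I$ as $B\to\infty$. □

Equation (10) explains why the answer is a mutual information. A clairvoyant with scarce stock absorbs the size of the market into her prices, so the timing of her sales says almost nothing about $\lambda$. An uninformed vendor is charged for any departure from that timing, and such departures are her only source of knowledge.

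## 8 Discussion and Conclusions

Each nat that the vendor must learn from her own sales costs her at most $p^*$, and two simple heuristics achieve this. With exponential reservation prices and scarce stock, no policy pays less. The gap between the clairvoyant approximation and the solution of an intractable HJB equation is thus bounded, and in the limit determined, by a quantity that can be computed without solving any control problem.

The results have limits. An additive bound says little when total revenue is only a few multiples of $p^*$, and a ratio guarantee is more useful there. We proved the converse only for unlabeled sales, since labels can convey information without any mispricing. The finite horizon result is restricted to exponential reservation prices, and we assumed throughout that $F$ is known. It would be interesting to identify the exact value of information when labels are observed, and to decide whether returns to inventory are decreasing for Gamma priors with $a\ge1$.

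## References

Ao, R., J. Jiang, D. Simchi-Levi. 2026. The value of information in resource-constrained pricing. arXiv:2603.24974.

Araman, V. F., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Operations Research* **57**(5) 1169–1188.

Atar, R., T. Weissman. 2012. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Transactions on Information Theory* **58**(3) 1302–1318.

Aviv, Y., A. Pazgal. 2005. Pricing of short life-cycle products through active learning. Working paper.

Barron, A. R., T. M. Cover. 1988. A bound on the financial value of information. *IEEE Transactions on Information Theory* **34**(5) 1097–1100.

Bekci, R. Y., S. Jasin, J. Uichanco. 2026. Borrowing strength across stores: Transfer learning for choice-based revenue management. arXiv:2610.28708.

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research* **57**(6) 1407–1420.

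Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4) 965–980.

Chen, Q., S. Jasin, I. Duenyas. 2021. Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Operations Research* **69**(2) 560–573.

Chen, Y., V. F. Farias. 2013. Simple policies for dynamic pricing with imperfect forecasts. *Operations Research* **61**(3) 612–624.

den Boer, A. V., B. Zwart. 2015. Dynamic pricing and learning with finite inventories. *Operations Research* **63**(4) 965–978.

Farias, V. F., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Operations Research* **58**(1) 16–29. (Numbering follows the manuscript of January 2009.)

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* **40**(8) 999–1020.

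Haussler, D. 1997. A general minimax result for relative entropy. *IEEE Transactions on Information Theory* **43**(4) 1276–1280.

Kelly, J. L. 1956. A new interpretation of information rate. *Bell System Technical Journal* **35**(4) 917–926.

Liptser, R. S., A. N. Shiryaev. 2001. *Statistics of Random Processes II: Applications*. 2nd ed. Springer.

Moscarini, G., L. Smith. 2001. The optimal level of experimentation. *Econometrica* **69**(6) 1629–1644.

Russo, D., B. Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* **17**(68) 1–30.

## Appendix

### A Proofs for Sections 2–4

**Proof of Lemma 1.** Sales of type $(i,j)$ have intensity $\lambda_{ij}q_{i,t}$ given $\lambda$, and intensity $\mu_{ij,t}q_{i,t}$ under the marginal law. Since $\ell$ is homogeneous, (1) shows that the expected integral up to time $t\le\infty$ equals $D(P_{H_t|\lambda}\|P_{H_t})$. This is at most $I_\lambda$, because $H_t$ is a function of $Z$. Averaging over $\lambda$, and over $t$ with density $\alpha e^{-\alpha t}$, gives the second claim. □

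**Proof of Lemma 2.** The value $J_\theta(x)$ is non-decreasing in $x$, and $\Pi$ is strictly decreasing. So by (4), $c_\theta(x)$ is non-increasing in $x$, which gives the first claim.

By induction on $x$, the equation $\alpha(J_\theta(x-1)+c)=\theta\Pi(c)$ has a unique root $c>0$. The implicit function theorem shows that this root is continuously differentiable in $\theta$. Write $J_x=J_\theta(x)$, $u_x=\theta\,\partial_\theta J_x$, $v=v_\theta(x)$ and $\rho=\rho(v)$. Differentiating (4) gives
$$\alpha u_x=\alpha J_x-\theta\bar F(v)(u_x-u_{x-1}).$$
Since $\theta\bar F(v)=\alpha\rho J_x$,
$$u_x=J_x\,\frac{1+\rho u_{x-1}}{1+\rho J_x},\qquad u_0=0 .$$
By induction, $0\le u_x\le J_x$ and $u_x\le1/\rho+u_{x-1}\le p^*x$. For $x=1$ we have $J_1=v-1/\rho$, so $u_1/J_1=1/(v\rho)$. □

**Proof of Lemma 3.** Let $c$ denote $c_{\lambda_i}(\cdot)$ at the current stock $x_{i,t}$. Dynkin's formula for the bounded process $e^{-\alpha t}J_{\lambda_i}(x_{i,t})$ gives
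$$J_{\lambda_i}(x_i)=E_\lambda\int_0^\infty e^{-\alpha t}\big[\alpha J_{\lambda_i}(x_{i,t})+\lambda_iq_{i,t}\,c\big]\,dt .$$
Subtract the store's revenue. The integrand vanishes once the store has sold out. Before that, by (4), it equals
$$\lambda_i\big[\Pi(c)-q_{i,t}(p_{i,t}-c)\big]=\lambda_iq_{i,t}L(p_{i,t},v_{i,t}), \tag{11}$$
because $\Pi(c)=G(v_{i,t})$ and $c=v_{i,t}-1/\rho(v_{i,t})$. This proves (5).

Next, $L(v,v)=0$ and $(1/\bar F)'=1/G$, so
$$L(p,v)=\int_v^p\Big(\frac{G(v)}{G(u)}-1\Big)du\ge0 .$$
Substitute $z=\log(G(v)/G(u))$, so that $dz=\sigma(u)\,du$. The integrand $e^z-1$ has constant sign on the range of integration, and its integral is $\phi(G(v)/G(p))$. The mean value theorem for integrals gives the last claim. □

**Proof of Lemma 4.** The objective is
$$\frac{E_t[\lambda_iG(v_{\lambda_i})]}{\bar F(p)}-\mu_{i,t}\,p+E_t[\lambda_ic_{\lambda_i}].$$
The last term lies in $[0,\infty]$ and does not depend on $p$. The derivative of the rest is $E_t[\lambda_iG(v_{\lambda_i})]/G(p)-\mu_{i,t}$. This increases in $p$ and vanishes at the solution of (6). □

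### B Proofs for Section 5

**Proof of Corollary 1.** (a) Mutual information is at most the entropy of $\lambda$.

(b) Charge zero at every store. All units are sold, so $I=I(\lambda;H_\infty)$. Let $a_j$ be the shape of $\Lambda_j$. After $k$ sales to segment $j$, the posterior of $\Lambda_j$ is Gamma with shape $a_j+k$. Direct integration then gives $E_t\,\ell(\lambda_{ij},\mu_{ij,t})=\mu_{ij,t}\,g(a_j+k)$. Sales to segment $j$ have intensity $\sum_i\mu_{ij,t}q_{i,t}$, so Lemma 1 yields
$$I=E\sum_j\sum_{k=0}^{n_j-1}g(a_j+k),$$
where $n_j$ is the total number of sales to segment $j$. This proves the formula for $M=1$.

The inequality $\psi(y)\le\log y-1/(2y)$ and the identity $\psi(y+1)=\psi(y)+1/y$ give $g(y)\le\min\{\log(1+1/y),\,1/(2y)\}$. So each inner sum is at most $\log(1+1/a)+\frac12\log(1+2n_j)$. Now use concavity and $\sum_jn_j=X$.

(c) Take the uniform prior on the points $\lambda_-e^{k/\sqrt X}$ that lie in the interval, and let $Q$ be the resulting law of $Z$. There are at most $1+\sqrt X\log(\lambda_+/\lambda_-)$ such points. Given a rate $\theta$, let $m$ be the largest grid point not exceeding it. Then
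$$D(P_{Z|\theta}\|P_{Z|m})=X\phi(m/\theta)\le X\phi(e^{-1/\sqrt X})\le\tfrac12 .$$
Since $Q$ dominates $P_{Z|m}$ divided by the number of grid points, $D(P_{Z|\theta}\|Q)$ satisfies the stated bound. Finally, every prior has $I\le\int D(P_{Z|\theta}\|Q)\,\nu(d\theta)$. □

**Proof of Lemma 5.** (a) By (6), the value of $G$ at the decay balancing price is a weighted average of the values $G(v_\theta(x))$ for $\theta\in[\lambda_-,\lambda_+]$. By continuity, that price equals $v_m(x)$ for some $m$ in this interval. Lemma 4 and (2) show that for every price $p$,
$$E_t[\lambda_iL(p,v_{\lambda_i})]\ge E_t[\lambda_iL(v_m,v_{\lambda_i})]\ge\underline K\,E_t\,\ell(\lambda_i,m)\ge\underline K\,E_t\,\ell(\lambda_i,\mu_{i,t}).$$
The lower bound follows from (5) and Lemma 1. The upper bound is the proof of Theorem 1 with $\overline K$ in place of $p^*$.

(b) Since $-\Pi'/\Pi\ge\rho(p^*)=1/p^*$, we have $\Pi(c+p^*)\le\Pi(c)/e\le\Pi(c)/2$. Also $\bar F(p)(p-c)\le\Pi(c+p^*)+p^*\bar F(p)$. So at any store with stock, the loss rate (11) is at least
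$$\tfrac12\lambda_i\Pi(c)-p^*\lambda_iq_{i,t}\ \ge\ \tfrac12\alpha J_{\lambda_-}(1)-p^*\lambda_iq_{i,t}.$$
Before $t_k$, at least $\max\{1,N-k\}$ stores have stock. Loss rates are nonnegative, so we may stop counting losses at $T\wedge t_k$. At most $k$ sales occur by then, so
$$R^\pi\ge\tfrac12J_{\lambda_-}(1)\max\{1,N-k\}\,\alpha E[T\wedge t_k]-p^*k .$$
Since $T$ is exponential and independent of $t_k$, we have $\alpha E[T\wedge t_k]=P(T<t_k)$. □

**Proof of Corollary 2.** On $\Theta$, the density of $Z$ is continuous in $\lambda$ and lies between two fixed functions of the form $c\,e^{-c'\|z\|_1}$ with $c,c'>0$. By dominated convergence, $I$ is a weakly continuous function of the prior. So a maximizer $\nu^*$ exists.

Fix $\lambda\in\Theta$, and let $Q_\epsilon$ be the law of $Z$ under the prior $(1-\epsilon)\nu^*+\epsilon\delta_\lambda$. Then
$$\mathcal C\ge(1-\epsilon)\!\int\! D(P_{Z|\lambda'}\|Q_\epsilon)\,\nu^*(d\lambda')+\epsilon D(P_{Z|\lambda}\|Q_\epsilon)\ge(1-\epsilon)\,\mathcal C+\epsilon D(P_{Z|\lambda}\|Q_\epsilon).$$
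Hence $D(P_{Z|\lambda}\|Q_\epsilon)\le\mathcal C$. Letting $\epsilon\to0$ gives $I_\lambda\le\mathcal C$ under $\nu^*$, and Theorem 1 gives the upper bound. The minimax loss is at least $R^*$ under $\nu^*$, which tends to $r\,\mathcal C$ by Theorem 2(c). □

### C Proofs for Section 6

**Proof of Corollary 3.** For exponential reservation prices, (4) gives
$$J_\theta(2)-2J_\theta(1)=v_\theta(2)-v_\theta(1)=-r\log\frac{J_\theta(2)}{J_\theta(1)} .$$
By Lemma 2 this lies in $[-r\log2,\,0]$. Since $J_\theta(1)\to\infty$ as $\alpha\to0$, the ratio $J_\theta(2)/J_\theta(1)$ tends to $2$. Bounded convergence gives $\tilde J(2)-2\tilde J(1)\to-r\log2$. By (9),
$$J^*(2)-2J^*(1)\ \longrightarrow\ r\big(g(a)-g(a+1)-\log2\big).$$
Finally, $g(a)-g(a+1)=\log(1+1/a)-1/(a+1)$. This decreases in $a$, tends to infinity as $a\to0$, and at $a=0.3$ exceeds $0.697>\log2$. □
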